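\documentclass{llncs}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\vw}{\boldsymbol{w}}
\newcommand{\vx}{\boldsymbol{x}}
\newcommand{\vzero}{\boldsymbol{0}}
\newcommand{\mw}{\overline{\boldsymbol{w}}}
\newcommand{\mx}{\overline{\boldsymbol{x}}}

\begin{document}
\pagestyle{plain}
\title{Class-Duals of Sublinear Models for Graphs:\\ A Proof by Averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We derive Jain's theorem that almost no sublinear model on graphs has a class-dual from the fact that an average never exceeds a maximum. The argument also identifies all exceptions.
\end{abstract}

\section{Introduction}
This note gives a short proof of a theorem of Jain \cite{FlipFlop,Supplement}:

\begin{theorem}\label{thm:main}
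With probability one, a sublinear function has no class-dual.
\end{theorem}

The only earlier proof we know of is in \cite{Supplement}. It uses three lemmas on cross sections and Dirichlet domains, followed by a dimension argument for the intersection of two polyhedral cones. We replace all of this by one observation: no sublinear function scores a graph lower than the mean of its matrix representations. If a graph is labeled positive and its mean negative, then no sublinear function can reverse both labels. Finding such a graph amounts to solving two linear equations.

The ingredients are classical. Lemma \ref{lem:mean} is a special case of the monotonicity of convex invariant functions under group majorization, for which see \cite{EatonPerlman}. Group averaging as a way to expose the limits of a classifier goes back to Minsky and Papert \cite{MinskyPapert}. Convexity of sublinear functions is noted in \cite{Sublinear}. The closest idea appears in \cite{Warped}, where Jain uses convexity of the negative class region to show by example that max-linear classifiers depend on the labeling. None of these results is needed below.

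Section 2 fixes the definitions and Section 3 contains the only lemma. The proof of Theorem \ref{thm:main} follows, with remarks on its scope.

\section{Preliminaries}
Let $\cX = \R^{n \times n}$ with the entrywise inner product $\vw^T\vx$, and let $\cG$ be a non-trivial group of permutations of the matrix entries. The standard example is the group of vertex renumberings for $n \geq 2$. (The trivial group gives ordinary linear classifiers and must be excluded.) A \emph{graph} is an orbit of $\cG$, and the matrices in the orbit are its \emph{representations}.

A \emph{sublinear function} $f(X) = W \cdot X + b$ has a weight graph $W$ and a bias $b \in \R$. In terms of representations $\vw \in W$ and $\vx \in X$, it is the continuous $\cG$-invariant function
\begin{equation}\label{eq:f}
f(\vx) = \max_{\gamma \in \cG}\; \vw^T\gamma\vx + b .
\end{equation}
It labels $\vx$ positive if $f(\vx) \geq 0$ and negative otherwise \cite{Sublinear}. \emph{With probability one} means for all $(\vw, b)$ outside a Lebesgue null set, hence almost surely under every distribution of the parameters that has a density.

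As the term is used in \cite{Supplement}, a class-dual of $f$ is a sublinear function with zero expected error after the two labels assigned by $f$ have been exchanged. The distribution of the graphs is left implicit there. We use a definition that does not refer to it.

\begin{definition}\label{def:dual}
A sublinear function $g$ is a \emph{class-dual} of $f$ if there is no non-empty open subset of $\cX$ throughout which $f$ and $g$ assign the same labels.
\end{definition}

This condition holds if $g$ reverses the label of every graph, or of Lebesgue almost every graph. It also holds if $g$ has zero expected error on the exchanged labels under some distribution of full support. Theorem \ref{thm:main} therefore excludes class-duals in each of these senses.

The \emph{mean} of $\vx \in \cX$ is
\[
\mx = \frac{1}{|\cG|}\sum_{\gamma \in \cG} \gamma\vx .
\]
It is linear in $\vx$ and fixed by $\cG$. Thus $\mx = \vx$ exactly when $\vx$ is fixed by $\cG$. Since $\gamma^T = \gamma^{-1}$ for every permutation $\gamma$, we have $\vw^T\mx = \mw^T\vx$.

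\section{An Auxiliary Result}

\begin{lemma}\label{lem:mean}
Every sublinear function $f$, with weight $\vw$ and bias $b$, satisfies
\[
f(\mx) = \mw^T\vx + b \leq f(\vx) \qquad \text{for all } \vx \in \cX .
\]
\end{lemma}

\begin{proof}
As $\cG$ fixes $\mx$, eq.\ \eqref{eq:f} gives $f(\mx) = \vw^T\mx + b = \mw^T\vx + b$. This is the average of the numbers $\vw^T\gamma\vx + b$ over $\gamma \in \cG$, and $f(\vx)$ is their maximum.
\qed
\end{proof}

\section*{Proof of Theorem 1}
The equations $\mw = \vzero$ and $\mw = \vw$ define proper linear subspaces of $\cX$: the all-ones matrix violates the first, and a matrix with distinct entries violates the second. So with probability one, the weight $\vw$ of $f$ satisfies neither. Then $\mw$ is non-zero and fixed by $\cG$, while $\vw$ is not fixed. Hence the two are linearly independent, and the values $\mw^T\vx$ and $\vw^T\vx$ can be prescribed freely. For every bias $b$, the open set
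\[
\cU = \left\{\vx \in \cX \,:\, \mw^T\vx + b < 0 < \vw^T\vx + b\right\}
\]
is therefore non-empty.

By Lemma \ref{lem:mean} and eq.\ \eqref{eq:f}, we have $f(\mx) < 0 < f(\vx)$ for all $\vx \in \cU$. Let $g$ be any sublinear function. If $g \geq 0$ on $\cU$, then $f$ and $g$ both label all of $\cU$ positive. Otherwise $g(\vx) < 0$ for some $\vx \in \cU$, and Lemma \ref{lem:mean} gives $g(\mx) \leq g(\vx) < 0$. Then the open set on which $f$ and $g$ are both negative contains $\mx$. In either case the labels agree on a non-empty open set, so $g$ is not a class-dual of $f$.
\qed

\bigskip

\begin{remark}\label{rem:exceptions}
The same argument determines the exceptions: \emph{$f$ has a class-dual in the sense of Definition \ref{def:dual} if and only if (i) $\mw = \vw$, or (ii) $\mw = \vzero$ and $b \geq 0$.}

Suppose that neither condition holds. The only case not treated above is $\mw = \vzero \neq \vw$ with $b < 0$. Here $\cU$ is an open half-space, and the second paragraph of the proof applies unchanged.

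Conversely, if $\mw = \vw \neq \vzero$, then $f(\vx) = \vw^T\vx + b$. The function $-f$ is sublinear, and its labels agree with those of $f$ only on a hyperplane. If $\vw = \vzero$, then $f$ is constant, and under (ii) Lemma \ref{lem:mean} gives $f \geq b \geq 0$. In these last two cases all graphs receive the same label, so one of the constant functions $\pm 1$ is a class-dual.
\end{remark}

\begin{remark}
The proof in \cite{Supplement} considers functions with $b \neq 0$ whose weight is regular, that is, has trivial stabilizer, and whose decision surface separates two class regions. A regular weight violates (i), and a non-empty negative region excludes (ii). So Remark \ref{rem:exceptions} covers all these functions, and allows $b = 0$ as well. Regularity and $b \neq 0$ alone would not suffice. For $n = 2$ and the group of vertex renumberings, the regular weight $\vw = \operatorname{diag}(1,-1)$ with $b = 1$ gives $f(\vx) = |x_{11} - x_{22}| + 1$, which has the class-dual $g = -1$.
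\end{remark}

\begin{remark}
We used only that $\cG$ is a non-trivial group of coordinate permutations. The proof thus applies verbatim to graphs with attributes in $\R^d$, as in \cite{Sublinear}.
\end{remark}

\begin{thebibliography}{9}

\bibitem{FlipFlop}
B. Jain.
\newblock Flip-Flop Sublinear Models for Graphs.
\newblock \emph{S+SSPR}, 2014.

\bibitem{Supplement}
B. Jain.
\newblock Flip-Flop Sublinear Models for Graphs: Proof of Theorem 1.
\newblock \emph{arXiv preprint arXiv:1405.7897}, 2014.

\bibitem{Sublinear}
B. Jain.
\newblock Sublinear Models for Graphs.
\newblock \emph{arXiv preprint arXiv:1403.2295}, 2014.

\bibitem{Warped}
B. Jain.
\newblock Warped-Linear Models for Time Series Classification.
\newblock \emph{arXiv preprint arXiv:1711.09156}, 2017.

\bibitem{EatonPerlman}
M.L. Eaton and M.D. Perlman.
\newblock Reflection Groups, Generalized Schur Functions, and the Geometry of Majorization.
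\newblock \emph{The Annals of Probability}, 5(6):829--860, 1977.

\bibitem{MinskyPapert}
M. Minsky and S. Papert.
\newblock \emph{Perceptrons: An Introduction to Computational Geometry}.
\newblock MIT Press, 1969.

\end{thebibliography}
\end{document}
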